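# Two Is the Approximation Threshold for Bounded-Horizon Half-Space Reachability in MDPs under the (MS,CT) Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the (MS,CT) semantics of Tsai, Phalakarn, Akshay and Hasuo, the scheduler of a Markov decision process (MDP) divides a mass among the actions, and each portion then moves at random. They proved threshold reachability #P-hard. We study the optimal probability of reaching a closed half-space of configurations within a horizon given in unary. Approximating it within any constant factor above 2 is PSPACE-complete. For any constant factor below 2 it is NEXPTIME-hard, even for acyclic MDPs with two actions. If the target is a single configuration, it is NEXPTIME-hard for every constant factor.

For half-spaces, the same threshold governs the precision of schedulers. For fixed ε > 0, weights with polynomially many bits secure a (1/2 − ε) fraction of the optimum. On some instances, securing a (1/2 + ε) fraction requires an algebraic weight of doubly exponential degree and is impossible for every semialgebraic template of polynomial size.

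## 1 Introduction

**Chance and Mass in MDPs.** A probability in an MDP may describe a random event or the division of a quantity. Tsai et al. [14] make this choice separately for schedulers and for transitions, which gives four semantics. One of their two new semantics, (MS,CT), has mass-interpreted schedulers and chance-interpreted transitions. Its motivating example is a casino: the gambler divides a fund among games, and each game has one random outcome.

**Reachability with a Deadline.** A basic question for this gambler is how likely it is that a given fraction of the fund can be brought to a goal state in time. The target is then a closed half-space of mass distributions. For (MS,CT), [14] shows that threshold reachability is #P-hard, already in one step and with a single target distribution. It also gives a sound algorithm based on scheduler and submartingale templates. We ask how much harder the problem is over several steps, and how much of the optimum simple schedulers can secure.

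**Example.** Suppose the gambler chooses a fraction $y$, and a fair coin then makes the goal mass $\frac12\pm\frac14(3y-1)$. The aim is a mass of at least $\frac12$. The choice $y=\frac13$ always succeeds. Every other choice, however close, succeeds with probability $\frac12$.

Thus one imprecise decision can cost a factor 2, and one might expect such losses to multiply over time. We show that they need not. We also show that recovering the remaining factor is extremely expensive.

**Contributions.** Table 1 summarizes the complexity results.

| Target | Constant factor above 2 | Constant factor below 2 | Exact threshold |
|---|---|---|---|
| Closed half-space | PSPACE-complete | NEXPTIME-hard | NEXPTIME-hard, in EXPSPACE |
| Single configuration | NEXPTIME-hard | NEXPTIME-hard | NEXPTIME-hard, in EXPSPACE (previously #P-hard [14]) |

*Table 1. Optimal (MS,CT) reachability with a unary horizon.*

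1. We give a polynomial-space approximation algorithm, for every constant factor above 2, when the target is a finite union of closed half-spaces (Thm. 13). It rests on a rounding lemma for multilinear inequalities whose success probability does not depend on the degree.
2. We prove that it is NEXPTIME-hard to distinguish value 1 from value at most $\frac12+2^{-n}$ (Thm. 8). So no factor below 2 is achievable in polynomial space unless PSPACE = NEXPTIME.
3. We construct MDPs of size polynomial in $n$ and value 1 in which exceeding $\frac12+2^{-n}$ requires a weight of algebraic degree $2^{2^n}$. Scheduler templates then need size exponential in $n$, even with arbitrary real parameters (Thm. 11). This uses no complexity assumption.

**Related Work.** The closest work is [14], and we know of no published improvement of its lower bound. For comparison, finite-horizon partially observable MDPs are PSPACE-complete [10].

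Our hardness proofs use interactive proofs with real messages. The idea of consulting a real number as a long table through interaction goes back to Ivanov and de Rougemont [8]. Baartse and Meer [1] study such proofs with multiplication. The games in Sec. 4 are assembled from known protocols: the oracle proofs of [2], the integer encodings of [5], and Pietrzak's halving protocol [11] in the random-subset form of Block et al. [4]. Deriving size bounds from algebraic degree follows Strassen [13] and Heintz and Sieveking [7]. One step of the rounding lemma adapts the isolation argument of [9].

The new parts are the transfer of these protocols to a single mass threshold, the resulting bounds on schedulers, and the rounding lemma that matches them.

## 2 Preliminaries

We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $|x\rangle$ for the Dirac distribution at $x$. For a vector $z$ and an index set $S$, let $z^S=\prod_{i\in S}z_i$. A polynomial $P=\sum_S c_Sz^S$ is *multilinear*, and we put $\|P\|=\sum_S|c_S|$.

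**The (MS,CT) Semantics.** An MDP is a triple $\mathcal M=(Q,\mathsf{Act},\delta)$ with $Q,\mathsf{Act}$ finite and $\delta:Q\times\mathsf{Act}\to\mathcal D(Q)$. A *configuration* is an element of $\mathcal D(Q)$. A *scheduler* is a map $\sigma:\mathcal D(Q)^+\to\mathcal D(\mathsf{Act})$.

An *outcome* is a map $f:Q\times\mathsf{Act}\to Q$, drawn with probability $\prod_{q,a}\delta(q,a)(f(q,a))$. Define
$$\mathsf{step}(d,p,f)=\sum_{q,a}d(q)\,p(a)\,|f(q,a)\rangle .$$
Following [14], the run from $d_0$ is given by $d_t=\mathsf{step}(d_{t-1},\sigma(d_0\dots d_{t-1}),f_t)$, where the outcomes $f_t$ are independent. Their distribution does not depend on the scheduler.

**Problem 1 (bounded-horizon reachability).** An instance consists of rational $\mathcal M$ and $d_0$, a horizon $h\ge1$ in unary, and a target $H$ given by a Boolean combination of rational linear inequalities. Let $\mathbb P_\sigma(H)$ be the probability that $d_t\in H$ for some $t\le h$, and let $\mathrm{val}(H)=\sup_\sigma\mathbb P_\sigma(H)$.

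- The *threshold problem* asks whether $\mathbb P_\sigma(H)\ge\xi$ for some $\sigma$, where $\xi$ is a given rational.
- An *$\alpha$-approximation* is a number in $[\mathrm{val}(H)/\alpha,\ \mathrm{val}(H)]$.

**Plans.** A *plan* chooses the weight vector of step $t\le h$ as a function of $f_1,\dots,f_{t-1}$. Every scheduler induces a plan with the same runs.

For a finite nonempty $A\subseteq\mathcal D(\mathsf{Act})$, put $V^A_t(d)=1$ when $d\in H$. When $d\notin H$, put
$$V^A_0(d)=0,\qquad V^A_t(d)=\max_{p\in A}\ \mathbb E_f\,V^A_{t-1}(\mathsf{step}(d,p,f)).\tag{1}$$

**Lemma 2.** Every plan with values in $A$ succeeds with probability at most $V_h^A(d_0)$. Some scheduler with values in $A$ attains this probability.

A plan takes finitely many values, so plans and schedulers have the same optimum. The optimum is attained, because there are finitely many sets of outcome sequences. All proofs are in Appendix A.

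## 3 A Game Framework for Lower Bounds

All our hard instances are *simple*, in the following sense. There are two actions, $0$ and $1$, and all transition probabilities lie in $\{0,\frac12,1\}$. The MDP is acyclic apart from three absorbing states $\top,\bot,\mathsf{err}$, which hold all the mass after $h$ steps. For a rational $\theta>0$, we consider the targets
$$H_\ge=\{d\mid d(\top)\ge\theta\},\qquad H_==\{\theta|\top\rangle+(1-\theta)|\bot\rangle\}.$$
Each is upward closed with one generator, so both lie in the class treated by the template algorithm of [14]. The deadline is vacuous in a simple instance. Our lower bounds therefore apply to the unbounded problem of [14] as well.

**Definition 3 (arena, game).** An *arena* is a sequence of variables $z_1,\dots,z_T$, each a *move* or a *coin*. Coins are independent fair bits. A *strategy* gives each move a real value as a function of the earlier coins. It is *bounded* if these values lie in $[0,1]$.

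A *game* is an arena with a list of *tests*, which are integer polynomials of degree at most two. A strategy *wins* when all tests vanish. It is *$K$-perfect* if it always wins and its moves have absolute value at most $2^{2^K}$. We call the player the *prover*.

### 3.1 From Polynomials to MDPs

Fix an arena whose set $I$ of coin indices is nonempty. Let $F=\sum_Sc_Sz^S$ be a nonzero multilinear integer polynomial, listed by its monomials. Put
$$C=\|F\|,\quad C^-=\sum_{c_S<0}|c_S|,\quad W=(|I|+1)C,\quad \theta=\frac{C^-+|I|C}{W},\quad h=2T+1.$$

The MDP consists of the three absorbing states and disjoint *tracks*. A track has states $(t,b)$ with $0\le t\le 2T$ and a *flag* $b\in\{0,1\}$. Its mass starts in $(0,1)$. Unless stated otherwise, step $t\le2T$ leads from $(t-1,b)$ to $(t,b)$ under both actions.

- **Monomial tracks.** Each $S$ with $c_S\ne0$ has a track of mass $|c_S|/W$. At step $2i$ with $i\in S$, action $0$ sets the flag to $0$. If $c_S>0$, the last step sends flag $1$ to $\top$ and flag $0$ to $\bot$. If $c_S<0$, it does the opposite.
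- **Coin tracks.** Each $i\in I$ has a track of mass $C/W$. At step $2i-1$, action $0$ leads to $\mathsf{err}$, and action $1$ sets the flag to a fair random bit. At step $2i$, the action different from the flag leads to $\mathsf{err}$. The last step sends both flags to $\top$.

Write $p_t$ for the weight of action $1$ at step $t$. The monomial tracks evaluate $F$ at $(p_2,p_4,\dots,p_{2T})$. A random transition moves only its own portion of the mass, so the scheduler must relay each coin to the other tracks. The coin tracks are heavy enough that relaying it incorrectly never pays.

**Lemma 4 (embedding).** This simple instance has the following properties.

1. If a bounded strategy always makes $F=0$, then $\mathrm{val}(H_=)=\mathrm{val}(H_\ge)=1$.
2. For every scheduler $\sigma$, setting each move $z_i$ to $p_{2i}$ gives a bounded strategy with $\mathbb P_\sigma(H_\ge)\le\Pr[F\ge0]$ and $\mathbb P_\sigma(H_=)\le\Pr[F=0]$.

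### 3.2 From Games to MDPs

For a game, we take $F$ to be a random linear combination of rescaled tests, multiplied by a random sign. A failed test then has almost the same effect as the imprecise choice in the introductory example.

**Proposition 5.** From a game and unary integers $K,n$, one can compute in polynomial time a simple instance with the following properties.

1. If the game has a $K$-perfect strategy, then $\mathrm{val}(H_=)=\mathrm{val}(H_\ge)=1$.
2. Every scheduler $\sigma$ induces the strategy with moves $z_i=(2p_{2i}-1)2^{2^K}$. If that strategy wins with probability at most $2^{-n-1}$, then
$$\mathbb P_\sigma(H_\ge)\le\tfrac12+2^{-n}\quad\text{and}\quad\mathbb P_\sigma(H_=)\le2^{-n}.\tag{2}$$

## 4 Two Instances of the Framework

A game can evaluate an arithmetic circuit with one move and one test per gate. The test $z^2=z$ makes $z$ a bit, so Boolean circuits are available too. The equation $zu^2=1$, with a fresh move $u$, makes $z$ positive. We use these conventions freely. Let $E_i=2^{2^i}$, which takes $i$ squarings to compute.

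Both games repeatedly split $s$ claims into $2s$ easier claims and then *fold* them back into $s$. To fold $2s$ elements of an abelian group, we use $2s^2$ fresh coins to form $s$ independent, uniformly random subset sums.

### 4.1 The Oracle Game

We use the following form of the theorem of Babai, Fortnow and Lund [2], with the error reduced by repetition. Every $L\in\mathsf{NEXPTIME}$ has a randomized polynomial-time verifier that, on a word $w$ of length $n$, makes $q$ queries to a table $\pi:\{0,\dots,2^\kappa-1\}\to\{0,1\}$. Here $q$ and $\kappa$ are polynomial in $n$. If $w\in L$, some table is always accepted. Otherwise every table is accepted with probability at most $2^{-n-2}$.

Put $s=q+n+\kappa+3$. The game for $w$ is as follows.

1. The prover plays a real $x$. Coins then supply the verifier's random string.
2. The prover plays answer bits $c_1,\dots,c_q$. A circuit computes the query positions $i_1,\dots,i_q$ and tests that the verifier accepts.
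3. For each $j$, the prover plays $A_j,u_j,v_j$, subject to
$$4^{i_j}x=A_j+\tfrac12c_j+u_j^2,\qquad u_j^2+v_j^2=\tfrac14.\tag{3}$$
If $i$ has binary digits $b_l$, then $4^i$ is computed as $\prod_l(1+b_l(E_{l+1}-1))$.
4. The list $A_1,\dots,A_q$ is padded with zeros to length $s$. In rounds $r=\kappa+1,\dots,1$, the prover splits each entry $A$ as $A=E_{r-1}A'+A''$. The $2s$ numbers $A',A''$ are folded in $(\mathbb R,+)$ to give the next list.
5. The prover gives a binary expansion of each entry of the final list, with enough digits for integers up to $2(2s)^{\kappa+1}$.

Equation (3) reads a digit of $x$ provided that $A_j$ is an integer. The last two steps check integrality.

**Lemma 6.** If $w\in L$, this game has a $K$-perfect strategy, where $K$ is a fixed polynomial in $n$. If $w\notin L$, every strategy wins with probability at most $2^{-n-1}$.

### 4.2 The Root Game

For $n\ge1$, put $s=2n+1$. We work in the group $\mathbb R_{>0}^2$ under coordinatewise multiplication.

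1. The prover first plays $x>0$. The initial list consists of $s$ copies of $(x,2)$.
2. In rounds $r=n,\dots,1$, the prover plays a number $c>0$ for each entry $(a,b)$. The $2s$ pairs $(a,c),(c,b)$ are folded to give the next list.
3. Each entry $(a,b)$ of the final list is tested for $b=a^2$.

**Lemma 7.** This game has a $K$-perfect strategy, where $K$ is a fixed polynomial in $n$. Every strategy with $x\ne2^{1/E_n}$ wins with probability at most $2^{-n-1}$.

## 5 Algorithms and Complexity

### 5.1 Complexity Results

The oracle game yields the main hardness result.

**Theorem 8.** For every $L\in\mathsf{NEXPTIME}$, there is a polynomial-time map from words $w$ of length $n$ to simple instances such that:

- if $w\in L$, then $\mathrm{val}(H_\ge)=\mathrm{val}(H_=)=1$;
- if $w\notin L$, then $\mathrm{val}(H_\ge)\le\frac12+2^{-n}$ and $\mathrm{val}(H_=)\le2^{-n}$.

Hence $\alpha$-approximation is NEXPTIME-hard for $H_\ge$ for every constant $\alpha<2$, and for $H_=$ for every constant $\alpha$. The threshold problem is NEXPTIME-hard for both targets, with $\xi=1$.

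For half-spaces and larger factors, ordinary interactive proofs give a weaker bound. Sec. 5.3 shows that it is tight.

**Proposition 9.** For every constant $\alpha\ge1$, computing an $\alpha$-approximation of $\mathrm{val}(H_\ge)$ on simple instances is PSPACE-hard.

Treating all the weights of a plan as unknowns gives the following upper bounds.

**Proposition 10.** The threshold version of Problem 1 is in EXPSPACE. Some optimal scheduler uses only algebraic weights of at most doubly exponential degree.

**Remark.** Under the other three semantics of [14], the bounded-horizon threshold problem is in PSPACE. With a chance-interpreted scheduler, pure choices suffice and exhaustive recursion applies. Under (MS,MT), the problem is an existential sentence over the reals of polynomial size, which can be decided in polynomial space [6].

### 5.2 Limits of Template-based Synthesis

Let $k\ge1$ and $D\ge2$. A *template of size $(k,D)$* for a simple instance consists of formulas
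$$\exists u\in\mathbb R^k.\ \varphi_t(d_0,\dots,d_{t-1},p,u,\lambda)\qquad(1\le t\le h)$$
with parameters $\lambda\in\mathbb R^k$. Each $\varphi_t$ is a Boolean combination of any number of sign conditions on integer polynomials of degree at most $D$. A scheduler *fits* the template if, for some real $\lambda$, these formulas define the graphs of the maps $d_0\dots d_{t-1}\mapsto p_t$.

The linear-fractional schedulers of [14] fit a template with $k=O(|Q|)$ and $D=3$. The definition also covers piecewise polynomial schedulers and arithmetic circuits with real constants.

**Theorem 11.** There are simple instances $\mathcal M_n$, computable in time polynomial in $n$, with $\mathrm{val}(H_\ge)=\mathrm{val}(H_=)=1$ and the following property. Suppose that $\mathbb P_\sigma(H_\ge)>\frac12+2^{-n}$ or $\mathbb P_\sigma(H_=)>2^{-n}$. Then:

1. the weight $p_2$ of $\sigma$ is algebraic of degree $2^{2^n}$ over $\mathbb Q$;
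2. every template of size $(k,D)$ that $\sigma$ fits satisfies $k^2\log D\ge2^n/\mathrm{poly}(n)$.

The obstruction lies in the scheduler, so a richer class of submartingales cannot remove it.

### 5.3 A Rounding-based Algorithm for Unions of Half-Spaces

Along a fixed sequence of outcomes, membership in a half-space is a multilinear inequality in the scheduler's weights. We must round the weights without knowing which inequality will arise.

Symmetric noise of a fixed size does not work. The polynomial $\prod_{i\le N}(u_i+\eta)-\eta^N$ vanishes at $0$, but it is nonnegative with probability only $2^{-N}$ when the $u_i$ are independent and uniform in $\{\pm\eta\}$. We therefore use noise at random scales, together with a random cutoff for small weights.

Given integers $N,C\ge1$ and $\varepsilon\in(0,\frac12)$, put
$$M=2^{N+1},\qquad R=\lceil2N/\varepsilon\rceil,\qquad J=\lceil\log_2(1+1/\varepsilon)\rceil .$$
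Let $\Lambda$ be the least power of two with $\Lambda\ge NC\,2^{2N+1}M^{RN}$. Define
$$\tau_1=1/\Lambda,\qquad\tau_{j+1}=\tau_j^N/\Lambda .$$
Then $\tau_J=2^{-B}$ for an integer $B\le(N+1)^{J-1}\log_2\Lambda$.

**Step 1: Cutoff.** Draw $j\in\{1,\dots,J\}$ with probability $2^{j-1}/(2^J-1)$.

**Step 2: Perturbation.** For each $i\le N$, independently draw uniform $w_i\in\{1,\dots,R\}$ and $e_i\in\{\pm1\}$. Put $u_i=e_iM^{-w_i}$.

**Step 3: Rounding.** For $x\in[0,1]$, let $\rho_i(x)=0$ if $x<\tau_j$. Otherwise let $\rho_i(x)$ be $x(1+u_i)$ rounded up to a multiple of $\tau_j$.

Each $\rho_i$ takes values in $2^{-B}\mathbb Z\cap[0,2]$ and is positive on $[1/N,1]$.

**Lemma 12 (rounding).** Let $P$ be a multilinear integer polynomial in $N$ variables with $\|P\|\le C$. If $x\in[0,1]^N$ and $P(x)\ge0$, then
$$\Pr\big[P(\rho_1(x_1),\dots,\rho_N(x_N))\ge0\big]\ge\tfrac12-\varepsilon .$$

The randomness serves only the analysis. Let $A_B$ consist of the action distributions proportional to nonzero vectors in $\{0,\dots,2^{B+1}\}^{\mathsf{Act}}$. The algorithm evaluates (1) with $A=A_B$.

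**Theorem 13.** Consider an instance of Problem 1 of size $Z$ whose target is given as a finite union of closed half-spaces, and let $\varepsilon\in(0,\frac12)$. For an explicit $B\le Z^{O(\log(1/\varepsilon))}$,
$$(\tfrac12-\varepsilon)\,\mathrm{val}(H)\le V_h^{A_B}(d_0)\le\mathrm{val}(H).$$
The middle quantity is attained by a scheduler with values in $A_B$ and can be computed in space polynomial in $Z$ and $B$. In particular, $\alpha$-approximation takes polynomial space for every constant $\alpha>2$.

**Remark.** Letting $h$ grow shows that, for these targets, schedulers with rational weights achieve at least half of the unbounded-horizon value, in the supremum. By Thm. 11, one half cannot be replaced by a larger constant.

## 6 Conclusion

For bounded-horizon (MS,CT) reachability of a closed half-space, the factor 2 separates PSPACE-completeness from NEXPTIME-hardness. It also separates weights of polynomial precision from weights of doubly exponential algebraic degree. Two questions remain open: the complexity at the factor exactly 2, and the position of the exact problem between NEXPTIME and EXPSPACE.

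## A Omitted Proofs

### Proof of Lemma 2

Induct on the number of remaining steps. Conditional on the first outcome, the rest of a plan is again a plan with values in $A$. This gives the upper bound. A scheduler knows the current configuration and the time, so it can play a maximizer in (1). ∎

### Proof of Lemma 4

For $i\in I$, let $z_i$ be the flag that $f_{2i-1}$ assigns to action $1$ at state $(2i-2,1)$ of coin track $i$. This bit is defined even if the action has weight zero. These bits are independent and fair, and no other randomness affects the run.

Put $y_i=p_{2i}$ for all $i$, and $z_i=y_i$ for $i\notin I$. Each move depends only on earlier coins, so this is a bounded strategy.

Before the last step, the track of $S$ has mass $|c_S|y^S/W$ at flag $1$. Coin track $i$ retains the fraction $p_{2i-1}(1-|y_i-z_i|)$ of its mass. Therefore
$$W\,d_h(\top)=F(y)+C^-+C\sum_{i\in I}p_{2i-1}(1-|y_i-z_i|).$$
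On the unit cube, $F$ is $C$-Lipschitz in each variable. Hence
$$W(d_h(\top)-\theta)\le F(y)-C\sum_{i\in I}|y_i-z_i|\le F(z).$$
If $d_h(\mathsf{err})=0$, then $p_{2i-1}=1$ and $y_i=z_i$ for all $i\in I$, and equality holds throughout. Neither target is reached before step $h$, since $\top$ is empty until then. This proves (2).

For (1), let the scheduler play action $1$ at odd steps and read each coin from the resulting configuration. At step $2i$ it plays $p_{2i}=z_i$, using the given strategy for moves. No mass enters $\mathsf{err}$, and $d_h(\top)=\theta$. Thus $d_h\in H_=\subseteq H_\ge$. ∎

### Proof of Proposition 5

*Rescaling.* Replace each move $z_i$ by a move $y_i$. Append moves $\eta_0,\dots,\eta_K$ with tests $2\eta_0-1$ and $\eta_{l+1}-\eta_l^2$. These force $\eta_K=2^{-2^K}$. In each original test, substitute $(2y_i-1)/\eta_K$ for every move $z_i$ and multiply by $\eta_K^2$. The resulting polynomials have degree at most two in each variable.

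*Removing squares.* For each variable $v$, append a move $v'$ with test $v-v'$, and replace $v^2$ by $vv'$. We obtain multilinear integer polynomials $P_1,\dots,P_m$ of polynomial total size.

A $K$-perfect strategy gives a bounded strategy that makes all $P_j$ vanish, by taking $y_i=(1+\eta_Kz_i)/2$. Conversely, whenever all $P_j$ vanish, the moves $z_i=(2y_i-1)2^{2^K}$ pass the original tests.

*Combining the tests.* Append coins $b_{j,l}$ for $1\le j\le m$ and $0\le l\le n$, and then a last coin $b$. Apply Lemma 4 to the multilinear polynomial
$$F=(2b-1)\sum_{j=1}^m\Big(\sum_{l=0}^n2^lb_{j,l}\Big)P_j .$$
Part (1) follows.

For part (2), condition on all variables preceding the new coins. If some $P_j$ is nonzero, fix the other multipliers. At most one of the $2^{n+1}$ values of the multiplier of $P_j$ makes $F$ vanish. Thus $\Pr[F=0]\le2^{-n-1}+2^{-n-1}=2^{-n}$. The last coin gives $\Pr[F\ge0]=\frac12+\frac12\Pr[F=0]$. Lemma 4 now yields both bounds. ∎

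### Proofs of Lemmas 6 and 7

We use two observations.

*Folding.* Suppose one of the $2s$ folded elements, say $g$, lies outside a subgroup $\Gamma$. Two subset sums that differ only in the inclusion of $g$ cannot both lie in $\Gamma$. So all $s$ results lie in $\Gamma$ with probability at most $2^{-s}$.

*Magnitudes.* If the inputs and constants of a circuit with $m$ binary arithmetic gates have absolute value at most $E_K$, then all gate values have absolute value at most $E_{K+m}$. It therefore suffices to bound the moves that are not gates.

**Lemma 6.** Let $w\in L$, and let $\pi$ be a table that is always accepted. The prover plays $x=\frac12\sum_i\pi(i)4^{-i}$ and answers according to $\pi$. We have
$$4^ix=\tfrac12\sum_{l<i}\pi(l)4^{i-l}+\tfrac12\pi(i)+\tfrac12\sum_{l>i}\pi(l)4^{i-l}.$$
The first term is an integer in $[0,E_{\kappa+1}]$, and the last lies in $[0,\frac16]$. So (3) can be satisfied with the first term as $A_j$.

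In each round, the prover splits by division with remainder. By induction, the entries before round $r$ are integers in $[0,(2s)^{\kappa+1-r}E_r]$. Indeed, quotients and remainders are at most $(2s)^{\kappa+1-r}E_{r-1}$, and folding adds at most $2s$ of them. The final entries are at most $2(2s)^{\kappa+1}$. The prover always wins, and all moves are at most $E_K$ in absolute value for a polynomial $K$.

Now let $w\notin L$ and fix a strategy. The move $x$ precedes every coin. Define $\pi_x(i)=1$ if the fractional part of $4^ix$ is at least $\frac12$, and $\pi_x(i)=0$ otherwise. A winning play is of one of two kinds.

- All $A_j$ are integers. Since $u_j^2\in[0,\frac14]$, equation (3) gives $c_j=\pi_x(i_j)$ for all $j$. So the verifier accepts the fixed table $\pi_x$, which has probability at most $2^{-n-2}$.
- Some $A_j$ is not an integer. Every split of a non-integer contains a non-integer, yet the final list is integral. So some fold maps elements not all in $\mathbb Z$ into $\mathbb Z$. This has probability at most $(\kappa+1)2^{-s}\le2^{-n-2}$.

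The two bounds sum to $2^{-n-1}$. ∎

**Lemma 7.** Let $\Gamma_r=\{(a,b)\in\mathbb R_{>0}^2\mid b=a^{E_r}\}$. This is a subgroup. Since $E_r=E_{r-1}^2$, a pair $(a,b)$ lies in $\Gamma_r$ exactly when some $c>0$ has $(a,c),(c,b)\in\Gamma_{r-1}$.

The perfect strategy plays $x=2^{1/E_n}$, and $c=a^{E_{r-1}}$ in round $r$. The list before round $r$ then lies in $\Gamma_r$, and the final list lies in $\Gamma_0$, as required. Every split has $1\le a\le c\le b$, and a fold multiplies at most $2s$ numbers. So all entries lie in $[1,2^{(2s)^n}]$, and the positivity witnesses can be taken in $(0,1]$. A polynomial $K$ suffices.

If $x\ne2^{1/E_n}$, the initial list is not contained in $\Gamma_n$. A winning play ends inside $\Gamma_0$. Hence, in some round $r$, elements not all in $\Gamma_{r-1}$ are folded into $\Gamma_{r-1}$. This has probability at most $n2^{-s}\le2^{-n-1}$. ∎

### Proof of Theorem 8

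The oracle game can be constructed in polynomial time. Apply Proposition 5 to it and use Lemma 6. For large $n$, an $\alpha$-approximation separates the two cases: $1/\alpha>\frac12+2^{-n}$ when $\alpha<2$, and $1/\alpha>2^{-n}$ for every constant $\alpha$. ∎

### Proof of Proposition 9

By [12], every PSPACE language has a public-coin interactive proof with perfect completeness and error at most $2^{-n}$. Take its message bits as moves and its random bits as coins. Append moves for the gates of the verifier. Express correct evaluation and acceptance by clauses, each on at most three distinct variables. Finally, append a copy $z'$ of each move $z$.

Let $-F$ be the sum of the following multilinear polynomials:

- $z(1-z')+z'(1-z)$, for each move and its copy;
- the product of the negated literals of each clause, with negation read as $1-z$.

All summands are nonnegative on the unit cube. Those of the first kind vanish only when $z=z'\in\{0,1\}$. So $F\ge0$ holds only on Boolean plays that encode an accepting interaction.

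On a yes-instance, the honest prover always achieves $F=0$. On a no-instance, rounding the moves of a bounded strategy to bits gives an ordinary prover that is accepted whenever $F\ge0$. Hence $\Pr[F\ge0]\le2^{-n}$. Lemma 4 gives value $1$ or at most $2^{-n}$, respectively. ∎

### Proofs of Proposition 10 and Theorem 11

Say that a set has *degree at most $D$*, where $D\ge2$, if it is a Boolean combination of sign conditions on integer polynomials of degree at most $D$. We use two standard facts [3, Chapters 13 and 14]. Neither bound depends on the number of polynomials.

- **(R1)** A projection that eliminates $e$ variables from such a set has degree at most $D^{O(e)}$.
- **(R2)** If such a subset of $\mathbb R^e$ is nonempty, it contains a point whose coordinates are algebraic of degree at most $D^{O(e)}$.

**Proposition 10.** A plan has exponentially many weights. For a set $X$ of outcome sequences, the plans that succeed on all of $X$ are described by a formula of exponential size and degree at most $h$.

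Enumerate the sets $X$ of probability at least $\xi$. Test each formula for satisfiability, using that the existential theory of the reals is in PSPACE [6]. This takes exponential space, and it is correct by Lemma 2.

For the second claim, let $X$ be the success set of an optimal plan. Apply (R2), and then apply Lemma 2 to the set of values of the resulting plan. ∎

**Theorem 11.** Apply Proposition 5 to the root game. Both values are $1$ by Lemma 7.

Suppose that $\sigma$ violates one of the bounds in (2). Its induced strategy wins with probability greater than $2^{-n-1}$. By Lemma 7,
$$p_2=\tfrac12\big(1+2^{-2^K}\,2^{1/E_n}\big).$$
The polynomial $X^{E_n}-2$ is irreducible by Eisenstein's criterion. So $p_2$ has degree $E_n=2^{2^n}$, which proves the first part.

Now suppose that $\sigma$ fits a template of size $(k,D)$. Let $H$ be a target whose bound $\sigma$ exceeds, and let $\beta$ be that bound. Below, configuration variables range over $\mathcal D(Q)$ and weights over $[0,1]$. Define $\Theta\subseteq\mathbb R^{k+1}$ as the set of pairs $(\lambda,y)$ satisfying two conditions.

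- **(a)** With parameters $\lambda$, the template allows at most one weight after each history.
- **(b)** For more than a $\beta$ fraction of the coin strings, there is a run along that string that obeys the template, has $p_2=y$, and ends in $H$.

For each history length, condition (a) is the complement of a projection. For each coin string, the condition in (b) is a projection. All these projections eliminate $O(h(|Q|+k))$ variables from sets of degree at most $D$, since the equations for $\mathsf{step}$ are quadratic. The set $\Theta$ is a Boolean combination of them. By (R1), it has degree at most $D^{k\cdot\mathrm{poly}(n)}$.

The scheduler $\sigma$ shows that $\Theta$ is nonempty. By (R2), it contains a point $(\lambda,y)$ in which $y$ has algebraic degree at most $D^{k^2\mathrm{poly}(n)}$.

By (a), this $\lambda$ defines a partial scheduler, which we extend arbitrarily. By induction on time, the extension follows every run witnessed in (b). It therefore exceeds $\beta$ and has $p_2=y$. The first part gives $2^{2^n}\le D^{k^2\mathrm{poly}(n)}$. Taking logarithms proves the second part. ∎

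### Proof of Lemma 12

Write $P(x)=\sum_Sc_Sx^S$ and $\mu=\max_S|c_S|x^S$. Let $\tilde x$ be the rounded point. We first condition on the cutoff $\tau=\tau_j$ and treat two cases.

**Small case: $\mu<\tau^N$.** Nonzero coefficients have absolute value at least $1$. So every monomial of $P$ has $x^S<\tau^N$ and contains a variable with $x_i<\tau$. That variable is rounded to zero. Hence $P(\tilde x)=0$ with certainty.

**Large case: $\mu\ge\Lambda\tau$.** Consider the polynomial
$$G(u)=P\big(x_1(1+u_1),\dots,x_N(1+u_N)\big)=\sum_Sb_Su^S.$$
Here $b_\emptyset=P(x)\ge0$. Since $c_Sx^S=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}b_{S'}$, some $|b_S|$ is at least $2^{-N}\mu$.

Let $t_S=|b_S|\prod_{i\in S}M^{-w_i}$, and choose $S^*$ maximizing $t_S$ as a function of the $w_i$ alone. Then
$$t_{S^*}\ge2^{-N}M^{-RN}\mu\ge NC\,2^{N+1}\tau .\tag{4}$$

For each $i$, put $\alpha_i=\max_{S\not\ni i}t_S$ and $\beta_i=\max_{S\ni i}t_S$. Call $i$ *ambiguous* if $\alpha_i<M\beta_i$ and $\beta_i<M\alpha_i$. With the other exponents fixed, $\alpha_i$ is constant and $\beta_i$ is a constant multiple of $M^{-w_i}$. So at most two values of $w_i$ make $i$ ambiguous. With probability at least $1-2N/R$, no index is ambiguous.

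Assume this event. Every $S\ne S^*$ differs from $S^*$ at some index, so $t_S\le t_{S^*}/M$. Thus $\sum_{S\ne S^*}t_S\le t_{S^*}/2$.

If $S^*=\emptyset$, the term $b_{S^*}u^{S^*}$ is positive. Otherwise it is positive with probability $\frac12$ over the signs $e_i$. Whenever it is positive, (4) gives
$$G(u)\ge t_{S^*}/2\ge NC\,2^N\tau .$$

The points $\tilde x$ and $(x_i(1+u_i))_i$ lie in $[0,2]^N$ and differ by at most $2\tau$ in each coordinate. On this cube, the partial derivatives of $P$ are bounded by $C2^{N-1}$. Hence $|P(\tilde x)-G(u)|\le NC\,2^N\tau$. In the large case, therefore, $P(\tilde x)\ge0$ with probability at least $\frac12-N/R$.

**Averaging over the cutoff.** An index $j$ falls into neither case exactly when
$$\mu\in[\tau_j^N,\Lambda\tau_j)=[\Lambda\tau_{j+1},\Lambda\tau_j).$$
These intervals are disjoint. If none with $j\le J$ contains $\mu$, the success probability is at least $\frac12-N/R\ge\frac12-\varepsilon$.

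Otherwise let $j^*$ be the unique such index. Every $j<j^*$ is in the small case, and every $j>j^*$ is in the large case. Put $a=\Pr[j<j^*]$ and $b=\Pr[j=j^*]$. The distribution of $j$ gives $b-a=1/(2^J-1)\le\varepsilon$. So the success probability is at least
$$a+\frac{1-a-b}{2}-\frac NR=\frac12-\frac{b-a}{2}-\frac NR\ge\frac12-\varepsilon .\qquad\blacksquare$$

### Proof of Theorem 13

Since configurations have total mass one, each half-space can be written as $\ell(d)\ge0$ with $\ell$ homogeneous and linear. Let $\Delta$ be a common denominator of the entries of $d_0$. Scale each $\ell$ so that its coefficients lie in $\Delta\mathbb Z$, and let the integer $C_0\ge1$ bound their absolute values.

Use the rounding maps with $N=h|\mathsf{Act}|$ and $C=|\mathsf{Act}|^hC_0$, indexed by pairs $(t,a)$. Then $\log_2\Lambda$ is polynomial in $Z$ and $1/\varepsilon$, so $B\le Z^{O(\log(1/\varepsilon))}$.

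Fix an optimal plan and draw the rounding maps once. Define a new plan as follows. After $f_1,\dots,f_{t-1}$, take the weight vector $x_t$ that the optimal plan uses after these outcomes. Apply $\rho_{t,a}$ to each coordinate $x_{t,a}$, and normalize. Some coordinate of $x_t$ is at least $1/N$, so the rounded vector is nonzero. The result lies in $A_B$.

Consider an outcome sequence on which the optimal plan succeeds. Choose $t$ and $\ell$ with $\ell(d_t)\ge0$. Expanding $\mathsf{step}$ along this sequence gives
$$\ell(d_t)=P(x):=\sum_{a_1,\dots,a_t}c(a_1,\dots,a_t)\,x_{1,a_1}\cdots x_{t,a_t}.$$
Here $c(a_1,\dots,a_t)$ is the value of $\ell$ at the configuration produced by these pure actions and the fixed outcomes. The entries of that configuration are sums of entries of $d_0$. So the coefficient is an integer of absolute value at most $C_0$, and $\|P\|\le C$.

The polynomial $P$ is homogeneous in the weights of each step, so normalization does not change its sign. By Lemma 12, the new plan succeeds on this outcome sequence with probability at least $\frac12-\varepsilon$ over the rounding maps.

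The probabilities of outcome sequences do not depend on the plan. By averaging, some fixed choice of the maps gives a plan with values in $A_B$ and success probability at least $(\frac12-\varepsilon)\mathrm{val}(H)$. Lemma 2 now gives both inequalities and the scheduler.

Finally, evaluate (1) depth first, enumerating weight vectors and outcomes. The depth is $h$. Each step multiplies the common denominator of the configuration by at most $|\mathsf{Act}|2^{B+1}$. All computed probabilities have denominators dividing the $h$-th power of a common denominator of the outcome probabilities. The space used is therefore polynomial in $Z$ and $B$. For a constant $\alpha>2$, choose a rational $\varepsilon>0$ with $\frac12-\varepsilon\ge1/\alpha$. ∎
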